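# On Cherry-Picking in Online Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reviews are written by buyers, and a seller has some say in who the buyers are. We ask how much a seller can gain by turning customers away in the sequential review model of Besbes and Scarsini (2018), with bounded, smoothly distributed tastes and a fixed price. The seller has $K$ units, and its gain is the expected selling time saved, measured in sales. If unsuspecting customers read all reviews and debias them one by one, or apply Bayes's rule under Gaussian noise, the gain is of order $K$. If they read only the average and apply the bias-correcting rule, which requires a decreasing mean residual life, the optimal gain is of order $\log K$. For these customers we also find the exact asymptotic value of a fake review when the number of fakes is much larger than $\log K$ and much smaller than $K$. We then show that such protection has a price. Under Gaussian noise, consider any review-based rule that estimates quality uniformly at the square-root rate and holds the gain to $o(\sqrt K)$. At almost every quality, its welfare loss is strictly above the Cramér–Rao level. In the limit of large noise, the loss under the plain average is within a factor $9/8$ of that under any such rule.

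**Keywords:** online reviews • selection bias • manipulation • social learning • stochastic approximation

## 1. Introduction

### 1.1. Motivation

People who expect to like a product are the ones who buy and review it, so ratings exceed quality. Besbes and Scarsini (2018) showed that customers can undo this distortion, either by processing every review or by applying a fixed correction to the average. Both procedures presume that the reviewers have selected themselves.

A seller can also select them. It can launch by invitation, keep a waiting list, or advertise only to enthusiasts. Every resulting review is sincere, so a filter for fake reviews will not catch it. The seller gives up some sales now in exchange for a better rating later. This paper asks whether the trade pays, and how the answer depends on the way reviews are read.

### 1.2. Why the Average

One might expect the average, which discards most of the record, to be the easier target. The following informal argument suggests the opposite.

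An inflated rating attracts marginal buyers, whose reviews are mediocre. A customer who reads the whole history understands why those reviews are mediocre and does not hold them against the product. The inflation then fades only by dilution, and the seller keeps collecting on it. A customer who reads the average makes no such allowance. Each extra sale uses up part of the inflation that produced it, and in the end the seller recovers no more than it gave up.

### 1.3. Main Contributions

We work under the regularity conditions of Section 2.3. The seller knows the quality, observes every taste, and may refuse any sale.

First, two natural rules that use all reviews can be exploited. Screening the early buyers gives the seller a gain linear in $K$ and inflicts a linear loss on customers (Theorem 1).

Second, against the bias-correcting rule, no screening strategy sells more than a constant number of units ahead of a market in which quality is known. The optimal gain over honest selling is of order $\log K$ (Theorem 2). We also price fake reviews, and show that a temporary campaign without fakes raises long-run sales in exact proportion to the customer surplus it creates (Theorem 3).

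Third, we ask whether a better rule could offer the same protection. Under Gaussian noise we prove a lower bound on the welfare loss of every protected rule that learns uniformly at the square-root rate, however it uses the reviews. The bound is strictly above the Cramér–Rao level. As the noise grows, the average comes within a factor $9/8$ of it (Theorem 4).

### 1.4. Literature Review

The model and the bias-correcting rule are due to Besbes and Scarsini (2018). Their seller is passive, and they list fake reviews among the topics for future work. Ifrach et al. (2019) and Acemoglu et al. (2022) study Bayesian learning from self-selected reviews. The latter show that more information need not make learning faster. Our comparison of information structures concerns the seller's incentives instead.

The closest work is Papanastasiou et al. (2014), who show that early stock-outs can pay by improving the reviews seen by quasi-Bayesian customers. The idea of raising ratings by rationing is theirs, and it builds on the early-buyer bias studied by Li and Hitt (2008). Carnehl et al. (2024) study the use of price to select reviewers. Dranove et al. (2003) document patient selection in response to medical report cards. We optimize over all adaptive selection strategies and determine how the gain grows with the horizon.

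Fake reviews are studied theoretically by Dellarocas (2006) and Yasui (2023), and empirically by He et al. (2022), who find that their effect on ratings is short-lived. The mechanism behind Theorem 1, in which an early signal influences a long sequence of estimates, is that of Holmström (1999). Trade-offs between incentives and accuracy appear in Resnick and Sami (2008), Hörner and Lambert (2021), and Frankel and Kartik (2022). To our knowledge, neither the protection that self-selection gives to the average nor a lower bound like Theorem 4 has appeared before.

### 1.5. Organization of the Paper

Section 2 presents the model. Sections 3 and 4 treat customers who read all reviews and customers who read the average, respectively. Section 5 concludes. Proofs are in the appendix.

## 2. The Model

### 2.1. Utility Model

A product has quality $q\in\mathcal Y=[\underline q,\bar q]$. All expectations are conditional on $q$. Customer $n$ obtains utility
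$$X_n=q+\Theta_n+\varepsilon_n$$
if she buys, and $\tau$ otherwise. The tastes $\Theta_n$ and the noise terms $\varepsilon_n$ are independent i.i.d. sequences with mean zero. She knows $\Theta_n$ in advance, whereas nobody knows $\varepsilon_n$ before the sale. A buyer posts $X_n$ as her review.

A customer who estimates quality by $y$ is *willing* to buy if $y+\Theta_n\ge\tau$. Define
$$P(y)=\mathbb P(\Theta\ge\tau-y),\qquad a(y)=\mathbb E[\Theta\mid\Theta\ge\tau-y],\qquad \psi(y)=y+a(y).$$
At the true quality we write
$$p=P(q),\quad x^*=\psi(q),\quad m=x^*-\tau,\quad \eta=P'(q)/p,\quad \alpha=-a'(q)=\eta m,$$
and $\sigma^2=\operatorname{Var}(X_n\mid\Theta_n\ge\tau-q)$. When quality is known, $p$ is the sales rate, $x^*$ is the mean rating, and $m$ is the surplus per sale.

### 2.2. Information Structure and Selling Decisions

Let $R_1,R_2,\dots$ be the posted reviews. A *rule* specifies the estimate $y_j\in\mathcal Y$ held by customers who see $j$ reviews, as a function of $R_1,\dots,R_j$. The estimate $y_0$ is a constant. We consider three rules in particular.

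*Bayesian rule.* Let $\phi_y$ be the density of $\Theta+\varepsilon$ given $\Theta\ge\tau-y$, and let $\pi_0$ be a prior density bounded away from zero on $\mathcal Y$. The estimate $y_j$ is the mean of the density proportional to
$$\pi_0(u)\prod_{i\le j}\phi_{y_{i-1}}(R_i-u).$$

*Debiased mean.* The estimate $y_j$ is the projection on $\mathcal Y$ of
$$\frac1j\sum_{i\le j}\big(R_i-a(y_{i-1})\big).$$
This adapts an auxiliary statistic from the proof of Theorem 1 in Besbes and Scarsini (2018).

*Bias-correcting rule.* The estimate is $y_j=h(j^{-1}\sum_{i\le j}R_i)$, where $h$ projects on $\psi(\mathcal Y)$ and then applies $\psi^{-1}$.

**The seller.** The seller has $K$ units and wants to sell them as soon as possible. It knows $q$, the past, and the current customer's taste. It may refuse any willing customer, possibly at random. It may also post up to $J$ fake reviews with a fixed score $r>x^*$, each either at the start or immediately after another review. Fakes use neither stock nor time.

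Let $Z_n$ indicate a sale to customer $n$, and let $b_K$ be the index of the $K$th buyer. We consider strategies $\pi$ with $\mathbb E[b_K]<\infty$. The *honest* strategy, denoted by $0$, refuses nobody and posts nothing. For $\rho>0$, *$\rho$-screening* refuses the fraction $\rho/(1+\rho)$ of willing customers who have the lowest tastes.

The seller's *lead* over a market with known quality, and its optimal *gain* over honest selling, are
$$\Lambda^\pi(K)=K-p\,\mathbb E^\pi[b_K],\qquad G(K,J)=\sup_\pi\Lambda^\pi(K)-\Lambda^0(K).$$
We write $G(K)=G(K,0)$. The customers' welfare loss is
$$\mathcal L^\pi(K)=\mathbb E^\pi\sum_{n\le b_K}\big[(q+\Theta_n-\tau)^+-(q+\Theta_n-\tau)Z_n\big].$$
A rule is *immune at $q$* if $G(K)=o(\sqrt K)$.

### 2.3. Assumptions

**Assumption 1.** *The taste density $f$ is positive and continuously differentiable on its support $[\underline\theta,\bar\theta]$, with $\underline\theta<\tau-\bar q$ and $\tau-\underline q<\bar\theta$. The noise has variance $s^2$ and a finite fourth moment. The quality $q$ is interior to $\mathcal Y$.*

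Thus some customers are always willing and some never are. Unlike Besbes and Scarsini (2018), we allow unbounded noise. "Gaussian noise" means $\varepsilon\sim N(0,s^2)$ with $s>0$.

**Assumption 2.** *$\psi'>0$ on $\mathcal Y$.*

This is their decreasing mean residual life condition, with a nonvanishing derivative. It gives $0<\alpha<1$ and holds whenever $f$ is log-concave. For uniform tastes, $\alpha=1/2$.

## 3. Cherry-Picking with All Past Reviews

**Theorem 1.** *Suppose that Assumption 1 holds. Suppose that customers use the debiased mean, or that the noise is Gaussian and they use the Bayesian rule. Then there are $\rho,\epsilon,c>0$ such that the strategy $\pi$ that applies $\rho$-screening to the first $\lfloor\epsilon K\rfloor$ sales, and is honest afterward, satisfies*
$$\Lambda^\pi(K)-\Lambda^0(K)\ge cK\qquad\text{and}\qquad\mathcal L^\pi(K)\ge cK$$
*for all large $K$.*

Screening the first $\epsilon K$ sales costs order $\epsilon K$. It raises the estimate after $k$ reviews by order $\epsilon K/k$, which yields order $\epsilon K\log(1/\epsilon)$ in later sales. For small $\epsilon$ the second effect dominates.

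These customers do not suspect the seller. The theorem says that honest selling, which their inference presumes, is far from a best response to that inference.

## 4. Cherry-Picking with the Average of Past Reviews

Let $T_j=\sum_{i\le j}(R_i-x^*)$. By convention, unused fakes are posted after the last sale, where they affect nothing. Since reviews report utilities, Wald's identity gives
$$\mathcal L^\pi=pm\,\mathbb E[b_K]-\big(mK+\mathbb E[T_{K+J}]-J(r-x^*)\big).$$
Equivalently,
$$m\Lambda^\pi(K)=J(r-x^*)-\mathcal L^\pi(K)-\mathbb E^\pi[T_{K+J}].\tag{1}$$
This holds for every rule. Without fakes, a seller can get ahead only by finishing with an average below $x^*$. When customers read the average, such a rating slows sales.

### 4.1. The Limits of Screening

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and customers use the bias-correcting rule. Let $\lambda=pm/(pm+\bar\theta-\underline\theta)$.*

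(a) *There is a constant $C$ such that, for all $K$, $J$, and $\pi$,*
$$\Lambda^\pi(K)\le J\,\frac{r-x^*}{m}-\frac\lambda m\,\mathcal L^\pi(K)+C.$$

(b) *Under honest selling,*
$$\mathcal L^0(K)\sim\frac\eta2\,\frac{\sigma^2}{1-\alpha^2}\log K\qquad\text{and}\qquad m\Lambda^0(K)=-\mathcal L^0(K)+O(1).$$

(c) *The optimal gain is of order $\log K$. More precisely,*
$$\frac{\alpha}{1+\alpha}\le\liminf_{K\to\infty}\frac{mG(K)}{\mathcal L^0(K)}\le\limsup_{K\to\infty}\frac{mG(K)}{\mathcal L^0(K)}\le1.$$

With $J=0$, part (a) says that no strategy beats full information by more than a constant. It also protects customers: any strategy that sells at least as fast as the honest one leaves them with a loss of $O(\log K)$.

Part (b) is a standard stochastic approximation calculation, needed here as a benchmark. It sharpens the square-root loss bound of Besbes and Scarsini (2018).

The strategy that gives the lower bound in (c) is benevolent. For an initial period, it refuses exactly those customers who would decline to buy if they knew $q$.

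**Remark 1 (Naïve Customers).** The proof uses only that $h$ is nondecreasing and Lipschitz, is twice continuously differentiable near $x^*$, and satisfies $h(x^*)=q$ and $h'(x^*)>0$. Suppose that customers take the average, projected on $\mathcal Y$, at face value, and that the solution $\tilde x$ of $x=q+a(x)$ is interior to $\mathcal Y$. Adding $\tilde x-q$ to every review, and shifting the rule accordingly, produces a market with quality $\tilde x$, the same purchases, and a rule with these properties. The gain against naïve customers is therefore also of order $\log K$.

### 4.2. Fake Reviews and Temporary Campaigns

A *campaign* is a strategy that is honest after a fixed number of reviews, and before then posts exactly $J$ fakes. During that initial period it may also sell to unwilling customers, for example through misleading advertising.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and customers use the bias-correcting rule.*

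(a) *If $J/\log K\to\infty$ and $J/K\to0$, then*
$$G(K,J)\sim J\,\frac{r-x^*}{x^*-\tau}.$$

(b) *For every fixed campaign $\pi$, as $K\to\infty$,*
$$m\big(\Lambda^\pi(K)-\Lambda^0(K)\big)=J(r-x^*)+\mathcal L^0(K)-\mathcal L^\pi(K)+o(1).$$

The value in (a) depends on tastes only through the rating $x^*$. If a product rates four stars and the outside option is worth three, a five-star fake is worth one sale.

Part (b) shows that, without fakes, the average aligns the seller with its customers. A campaign earns one sale for every $m$ units of welfare loss it prevents, and forfeits one for every $m$ units it causes.

### 4.3. The Price of Immunity

Under honest selling, the error of the debiased mean is, up to projection, an average of martingale differences. Its loss is therefore asymptotic to $\frac\eta2\sigma^2\log K$, and the average loses more by the factor $1/(1-\alpha^2)$. We now ask how much of this excess is unavoidable.

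Let the noise be Gaussian with density $\varphi$, and define
$$S_y(z)=-\frac{\phi_y'(z)}{\phi_y(z)},\qquad U_y(z)=1-\frac{\varphi(z-\tau+y)}{\phi_y(z)}.$$
These are the statistical scores for an increase in quality and for the refusal of marginal buyers. With expectations taken under $\phi_q$, let
$$I=\mathbb E[S_q^2],\qquad\beta=\frac{\mathbb E[S_qU_q]}{\mathbb E[U_q^2]},\qquad I_1=\beta\,\mathbb E[S_qU_q].$$
We have $\beta>0$ by (A.3) below, and $I_1\le I$. Set
$$V^*=\sup_{0<t<\min\{1,\eta/\beta\}}\ \frac{(1-t\beta/\eta)^2}{I-I_1(t^2-2t\log t)}.$$

**Theorem 4.** *Suppose that Assumption 1 holds and the noise is Gaussian.*

(a) *Consider any rule such that, under honest selling, $k\,\mathbb E[(y_k-q)^2]$ is bounded uniformly in $k$ and $q\in\mathcal Y$. At Lebesgue-almost every $q$ at which the rule is immune,*
$$\limsup_{K\to\infty}\frac{\mathcal L^0(K)}{\log K}\ge\frac\eta2V^*>\frac{\eta}{2I}.$$

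(b) *Suppose also that Assumption 2 holds. Then the bias-correcting rule satisfies the conditions in (a) at every interior $q$. Moreover, with the other primitives fixed,*
$$\limsup_{s\to\infty}\ \frac{\sigma^2/(1-\alpha^2)}{V^*}\le\frac98.$$

The quantity $\eta/(2I)$ is the loss coefficient of a rule whose error variance meets the Cramér–Rao bound. Part (a) thus says that efficiency and immunity are incompatible. Part (b) says that, when reviews are noisy, little can be gained by replacing the average with another immune rule.

For example, take uniform tastes and let $s\to\infty$. Relative to the debiased mean, the loss under the average is $4/3$. The choice $t=1/8$ shows that every immune rule covered by (a) has relative loss at least $1.21$.

## 5. Extensions and Conclusions

The dependence of the average on who buys is usually treated as a defect. In this model it also keeps the seller from profiting by choosing its reviewers. Removing that dependence review by review improves accuracy when the seller is honest, but it gives the seller a reason not to be.

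*Sharp constants.* We have not determined the constant in Theorem 2(c), nor whether any rule attains $V^*$. The factor $9/8$ is proved only in the limit of large noise.

*Richer platforms and sellers.* Theorem 4 concerns rules that use reviews alone. A platform that also observes refusals or traffic has further evidence of screening. We have also held the price fixed. Since discounts change both who buys and how satisfied they are, the corresponding question for dynamic pricing remains open.

## Appendix. Proofs

**Preliminaries.** The constants $c,C>0$ may change from line to line. They do not depend on $K$ or $J$, and in the proof of Theorem 2(a) they do not depend on the strategy.

Let $\mathcal H_j$ contain the history up to review $j$, including the seller's decision on whether review $j+1$ is fake. Given $\mathcal H_j$, let $\nu_j$ be the expected number of customers who arrive after review $j$, up to and including the author of review $j+1$. Let $\ell_j$ be their expected total loss. Both are zero if review $j+1$ is fake. When $J=0$,
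$$\Lambda=\sum_{j<K}(1-p\,\mathbb E\nu_j),\qquad\mathcal L=\sum_{j<K}\mathbb E\ell_j.$$
In an honest step, $\nu_j=1/P(y_j)$ and $\ell_j=\ell(y_j)$, where
$$\ell(y)=\frac1{P(y)}\left|\int_{\tau-y}^{\tau-q}(q+\theta-\tau)f(\theta)\,d\theta\right|=\frac\eta2(y-q)^2+O(|y-q|^3).\tag{A.1}$$
Also $\ell(y)\ge c(y-q)^2$. Under $\rho$-screening, $\nu_j=(1+\rho)/P(y_j)$.

*Gaussian noise.* Let $\phi_{y,\rho}$ be the density of $\Theta+\varepsilon$ among the customers refused under $\rho$-screening, and put $U_y^\rho=1-\phi_{y,\rho}/\phi_y$. A screened review, minus $q$, has density $\phi_y(1+\rho U_y^\rho)$. The functions $S_y$, $U_y$, and $U_y^\rho$ have mean zero under $\phi_y$.

Refused tastes lie within $C\rho$ of $\tau-y$. Since tastes are bounded, the form of the Gaussian density gives, uniformly in $y$ and $\rho\le1$,
$$|S_y(z)|+|U_y(z)|\le Ce^{C|z|},\qquad|U_y^\rho(z)-U_y(z)|\le C\rho e^{C|z|}.\tag{A.2}$$
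Hence all moments of these functions are bounded, and the second moments of $(S_y,U_y)$ are continuous in $y$.

Let $\mu_y(z)=\mathbb E[\Theta\mid\Theta+\varepsilon=z,\ \Theta\ge\tau-y]$. Then $S_y(z)=(z-\mu_y(z))/s^2$. Its derivative is bounded, because $s^2\mu_y'$ is a conditional variance of $\Theta$. Furthermore,
$$\int S_yU_y\phi_y=\frac1{s^2}\int\big(\mu_y(z)-(\tau-y)\big)\varphi(z-\tau+y)\,dz>0.\tag{A.3}$$

*Recursions.* We use the following elementary lemma of Chung (1954). Let $\kappa>0$ and $d\ge0$. If
$$u_{j+1}\le(1-\kappa/j)u_j+(A+o(1))j^{d-1},$$
then $\limsup u_j/j^d\le A/(\kappa+d)$. If the recursion holds with equality, then $u_j/j^d\to A/(\kappa+d)$.

**Lemma 1.** *Let $g_j$ be nonincreasing functions with $g_j(0)=0$ and Lipschitz constant at most $j_0$. For $j\ge j_1\ge j_0$, let*
$$w_{j+1}=w_j+g_j(w_j/j)+\zeta_{j+1},$$
*where the $\zeta_j$ are martingale differences with bounded conditional fourth moments.*

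(a) *The map $w\mapsto w+g_j(w/j)$ is nondecreasing and $1$-Lipschitz, and $\mathbb Ew_j^2\le\mathbb Ew_{j_1}^2+Cj$. For fixed $j_1$ and bounded $\mathbb Ew_{j_1}^4$, we have $\mathbb Ew_j^4\le Cj^2$.*

(b) *Suppose that, for $j\ge j_1$, $|g_j(z)+\gamma z|\le Cz^2$ with $\gamma>0$, and $\mathbb Ew_j^2\le C(j+A)$. Then*
$$|\mathbb Ew_j|\le(j_1/j)^\gamma|\mathbb Ew_{j_1}|+C(1+A/j_1).$$

**Proof.** The map in (a) has slope in $[0,1]$ and fixes zero, so it does not increase $|w|$. Expanding powers gives
$$\mathbb Ew_{j+1}^2\le\mathbb Ew_j^2+C,\qquad\mathbb Ew_{j+1}^4\le\mathbb Ew_j^4+C(1+\mathbb Ew_j^2).$$
For (b), note that $\gamma\le j_0$ and iterate
$$|\mathbb Ew_{j+1}|\le(1-\gamma/j)|\mathbb Ew_j|+C/j+CA/j^2.\qquad\square$$

### Proof of Theorem 1

Let $k_1=\lfloor\epsilon K\rfloor$ and $w=k_1/k$. We show that there are $w_0,c>0$, independent of $\epsilon$, such that
$$y_k\ge q+cw-o_{\mathbb P}(1)\qquad\text{uniformly over }k_1/w_0\le k\le K.\tag{A.4}$$
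We also show that $y_k\to q$ in probability under honest selling.

***Step 1: the debiased mean.*** Fix any $\rho>0$. The conditional mean of $R_i-a(y_{i-1})-q$ is zero for an honest review. For a screened review it is at least some $c>0$, by continuity and compactness. Both claims follow from Chebyshev's inequality for martingales, with $w_0$ small enough that $q+cw_0<\bar q$.

***Step 2: the Bayesian rule.*** By (A.2) and (A.3), we can fix $\rho$ so small that the mean score of a screened review, $\rho\int S_yU_y^\rho\phi_y$, lies in some interval $[c,C]$ for all $y$. Define
$$H_k(u)=\frac1k\sum_{i\le k}\mathbb E\left[\log\frac{\phi_{y_{i-1}}(R_i-u)}{\phi_{y_{i-1}}(R_i-q)}\,\Big|\,\mathcal H_{i-1}\right].$$
The log-likelihood ratio divided by $k$ differs from $H_k$ by $o_{\mathbb P}(1)$, uniformly in $u\in\mathcal Y$. To see this, apply Chebyshev's inequality on a finite grid, and note that the $i$th logarithm is Lipschitz in $u$ with constant $C(1+|R_i|)$.

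Put $\delta=u-q$. An honest review contributes minus a Kullback–Leibler divergence to the sum. This contribution is at least $-C\delta^2$, because $S_y'$ is bounded. It is at most $-c\delta^2$ by Pinsker's inequality, because $\phi_y$ is uniformly bounded below on compact sets. These bounds give posterior consistency under honest selling.

A screened review contributes its mean score times $\delta$, plus $O(\delta^2)$. Hence, for $w\le w_0$ with $w_0$ small,
$$B\delta-C_1\delta^2\le H_k(u)\le B\delta\qquad\text{for all }u\in\mathcal Y,$$
where $C_1$ is a constant and $B\in[cw,Cw]$ does not depend on $u$.

For $\delta\in[B/(4C_1),B/(2C_1)]$ we have $H_k\ge B^2/(8C_1)$, and these values of $u$ lie in $\mathcal Y$ if $w_0$ is small. For $\delta\le B/(16C_1)$ we have $H_k\le B^2/(16C_1)$. Since $w\ge\epsilon/2$ and the prior is bounded below, the posterior mass of the latter set tends to zero. This proves (A.4).

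***Step 3: the gain.*** Each of the first $k_1/w_0$ sales contributes at least $-C$ to the lead. By (A.4), each later sale contributes at least $ck_1/k-o(1)$. Therefore
$$\Lambda^\pi(K)\ge k_1\big(c\log(w_0/\epsilon)-C/w_0\big)-o(K).$$
For small $\epsilon$ this is at least a positive multiple of $K$, while $\Lambda^0(K)=o(K)$. The bound on the loss follows from (A.4) and $\ell(y)\ge c(y-q)^2$. $\square$

### Proof of Theorem 2

Let $\gamma=\alpha h'(x^*)=\alpha/(1-\alpha)$. Writing $y=h(x^*+z)$, define
$$g^0(z)=a(y)-a(q),\qquad g(z)=(1-\lambda)m\Big(\frac p{P(y)}-1\Big)+\lambda g^0(z).$$
Both functions are bounded, Lipschitz, and nonincreasing, and both vanish at zero. They are twice continuously differentiable near zero, with slope $-\gamma$ there. Hence each differs from $-\gamma z$ by at most $Cz^2$. Let the integer $j_0$ exceed their Lipschitz constants.

Write $T_{j+1}=T_j+v_j+\zeta_{j+1}$, where $v_j=\mathbb E[T_{j+1}-T_j\mid\mathcal H_j]$. Under every strategy, the $\zeta_j$ have bounded conditional fourth moments.

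**(a)** We first bound what the seller can achieve in one step, and then compare with an uncontrolled recursion.

***Step 1.*** Suppose that review $j+1$ is genuine, and let $\Theta'$ be its author's taste. The author is one of the willing customers who arrive after review $j$. Wald's identity therefore gives, for every $\chi\ge0$,
$$\mathbb E[\chi(\Theta')\mid\mathcal H_j]\le\nu_j\int_{\tau-y_j}^{\bar\theta}\chi(\theta)f(\theta)\,d\theta.$$
Taking $\chi=1$ and then $\chi(\theta)=\bar\theta-\theta$ yields $\nu_j\ge1/P(y_j)$ and
$$v_j=\mathbb E[\Theta'\mid\mathcal H_j]-a(q)\ge a(y_j)-a(q)-\Big(\nu_j-\frac1{P(y_j)}\Big)(\bar\theta-\underline\theta).$$
Also $\ell_j=pm\nu_j-m-v_j$. Since $(1-\lambda)pm=\lambda(\bar\theta-\underline\theta)$, we obtain, for $j\ge1$,
$$v_j+(1-\lambda)\ell_j=(1-\lambda)m(p\nu_j-1)+\lambda v_j\ge g(T_j/j).\tag{A.5}$$

***Step 2.*** Define
$$W_j=T_j+(1-\lambda)\sum_{i<j}\ell_i\ \ge\ T_j.$$
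In a genuine step, (A.5) and the monotonicity of $g$ give
$$W_{j+1}\ge W_j+g(W_j/j)+\zeta_{j+1}.$$
In a fake step, $W_{j+1}=W_j+r-x^*$ and $\zeta_{j+1}=0$.

Define a comparison process, driven by the same $\zeta_j$, by
$$w_{j_0}=T_{j_0},\qquad w_{j+1}=w_j+g(w_j/j)+\zeta_{j+1}.$$
By Lemma 1, $|\mathbb Ew_j|\le C$ and $\mathbb Ew_j^4\le Cj^2$.

The quantity $(w_j-W_j)^+$ is zero at $j_0$. By Lemma 1(a), it does not increase in a genuine step. In a fake step it increases by at most
$$\big(g(w_j/j)-(r-x^*)\big)^+\le C(w_j/j)^4,$$
because $g$ is bounded and continuous and $g(0)<r-x^*$. Hence $\mathbb E(w_j-W_j)^+\le C\sum_i i^{-2}\le C$. It follows that
$$\mathbb E[T_{K+J}]+(1-\lambda)\mathcal L^\pi(K)=\mathbb E[W_{K+J}]\ge-C.$$
If $K+J<j_0$, this bound is immediate. Substituting it in (1) proves (a).

**(b)** Under honest selling, $v_j=g^0(T_j/j)$. Lemma 1 gives $|\mathbb ET_j|\le C$ and $\mathbb ET_j^4\le Cj^2$. Together with (1), the first bound proves the formula for $\Lambda^0$.

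The conditional variance of $\zeta_{j+1}$ is $\sigma^2+O(|T_j|/j)$. Therefore
$$\mathbb ET_{j+1}^2=(1-2\gamma/j)\,\mathbb ET_j^2+\sigma^2+O(j^{-1/2}),\tag{A.6}$$
and Chung's lemma gives $\mathbb ET_j^2/j\to\sigma^2/(1+2\gamma)$. By (A.1),
$$\mathbb E\ell_j=\frac\eta2h'(x^*)^2\,\frac{\mathbb ET_j^2}{j^2}+O(j^{-3/2}).\tag{A.7}$$
Summing over $j$ and using $h'(x^*)^2/(1+2\gamma)=1/(1-\alpha^2)$ proves (b).

**(c)** The upper bound follows from (a) and (b). For the lower bound, let $k_1=\lfloor K^{2\gamma/(1+2\gamma)}\rfloor$. Let $\pi$ refuse customers with $q+\Theta_n<\tau$ during the first $k_1$ sales, and be honest afterward. Lemma 1(a) gives $\mathbb ET_j^4\le Cj^2$ throughout, uniformly in $k_1$.

***Step 1: the first phase.*** Sales occur as if the estimate were $\min\{y_j,q\}$. Hence $v_j=g^0(T_j/j)^+\ge0$, and (A.7) holds with $T_j^-$ in place of $T_j$.

We have $T_j\ge\sum_{i\le j}\zeta_i$. This martingale has bounded conditional fourth moments, and its conditional variances tend to $\sigma^2$ in probability. After division by $\sqrt j$ it therefore converges in law to $N(0,\sigma^2)$ (Hall and Heyde 1980, Corollary 3.1).

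Fix $\delta>0$ and put $A_j=T_j+v_j$. If $T_j\le\delta\sqrt j$, Taylor's inequality gives
$$\mathbb E[(T_{j+1}^-)^2\mid\mathcal H_j]\le(A_j^-)^2+\mathbb E[\zeta_{j+1}^2\mid\mathcal H_j].$$
Otherwise the left side is at most $C/(\delta^2j)$, by the fourth moment bound. Moreover, $A_j^-=(1-\gamma/j)T_j^-+O(T_j^2/j^2)$. With $\Phi$ the standard normal distribution function, we obtain
$$\mathbb E(T_{j+1}^-)^2\le(1-2\gamma/j)\,\mathbb E(T_j^-)^2+\sigma^2\Phi(\delta/\sigma)+o(1).$$
Apply Chung's lemma and let $\delta\downarrow0$. The loss in the first phase is then at most $(\frac12+o(1))\mathcal L^0(k_1)$.

***Step 2: the second phase.*** For $j\ge k_1$, (A.6) and (A.7) hold under both $\pi$ and honest selling. The two values of $\mathbb ET_j^2$ thus differ by at most $C(k_1+\sqrt j)$, so the two losses in this phase differ by $O(1)$. By Lemma 1(b) and the choice of $k_1$,
$$|\mathbb E^\pi T_K|\le C\sqrt{k_1}\,(k_1/K)^\gamma+C\le C.$$
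Identity (1) now gives
$$m(\Lambda^\pi-\Lambda^0)\ge\big(\tfrac12-o(1)\big)\mathcal L^0(k_1)=\Big(\frac\gamma{1+2\gamma}-o(1)\Big)\mathcal L^0(K).$$
Finally, $\gamma/(1+2\gamma)=\alpha/(1+\alpha)$. $\square$

### Proof of Theorem 3

**(a)** Theorem 2 gives the upper bound. For the lower bound, refuse nobody and post all the fakes after sale $k_1=\lceil\sqrt{JK}\rceil$. Let $j_1=k_1+J$.

Lemma 1(a) gives $\mathbb ET_j^2\le C(j+J^2)$ for $j\ge j_1$. Since $\ell(y_j)\le CT_j^2/j^2$,
$$\mathcal L^\pi(K)\le C\log K+CJ^2/j_1=o(J).$$
Lemma 1(b) gives
$$|\mathbb ET_{K+J}|\le CJ(j_1/K)^\gamma+C(1+J^2/j_1)=o(J).$$
As $\Lambda^0(K)=O(\log K)=o(J)$, the result follows from (1).

**(b)** Identity (1) remains valid when unwilling customers buy. After the campaign, Lemma 1(a) and (A.6) apply, so $\mathbb ET_j^4=O(j^2)$ and $\mathbb ET_j^2/j\to\sigma^2/(1+2\gamma)$. A second-order expansion of $g^0$ gives
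$$\mathbb ET_{j+1}=\Big(1-\frac\gamma j\Big)\mathbb ET_j+\frac1j\left(\frac{(g^0)''(0)\,\sigma^2}{2(1+2\gamma)}+o(1)\right).$$
By Chung's lemma, $\mathbb ET_j$ converges to a limit that does not depend on the campaign. Subtract (1) for honest selling from (1) for $\pi$. $\square$

### Proof of Theorem 4

**(a)** The proof follows the Cramér–Rao argument, with a second test variable supplied by immunity. All expectations refer to honest selling. Write
$$e_k=y_k-q,\qquad\Sigma_k=\sum_{i\le k}S_{y_{i-1}}(R_i-q),\qquad N_k=\sum_{i\le k}U_{y_{i-1}}(R_i-q).$$
The last two are martingales with $L^4$ norms $O(\sqrt k)$. Since $e_k$ is bounded and $\mathbb Ee_k^2\le C/k$, Hölder's inequality gives
$$\mathbb E[e_k^2|Y|]\le Ck^{-1/4}\qquad\text{whenever }\|Y\|_4\le C\sqrt k.\tag{A.8}$$

***Step 1: the estimates respond to quality.*** The first $k$ reviews have joint density $\prod_{i\le k}\phi_{y_{i-1}}(R_i-q)$, whose score in $q$ is $\Sigma_k$. Hence $\mathbb E[e_k\Sigma_k]=\frac d{dq}\mathbb E[y_k]$. Its integral over any interval of qualities is the length of the interval plus $O(k^{-1/2})$.

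For $n\ge2$, the functions
$$A_n(q)=\frac1{\log n}\sum_{k=1}^n\frac{\mathbb E[e_k\Sigma_k]}k$$
are uniformly bounded. The reverse Fatou lemma, applied on each interval, and Lebesgue's differentiation theorem give
$$\limsup_nA_n(q)\ge1\qquad\text{for almost every }q.\tag{A.9}$$
Fix such a $q$ at which the rule is immune, and fix $0<t<\min\{1,\eta/\beta\}$.

***Step 2: the estimates cannot respond much to screening.*** Let $u\in(0,1]$. Let $\pi$ apply $\rho$-screening, with $\rho=u/\sqrt K$, to the first $k_1=\lfloor tK\rfloor$ sales. The likelihood ratio of the first $k$ reviews, relative to honest selling, is
$$L_k=\prod_{i\le k\wedge k_1}\big(1+\rho U^\rho_{y_{i-1}}(R_i-q)\big).$$
Since $\mathbb EL_k^2\le(1+C\rho^2)^K$, we have $\|L_k-1\|_2\le Cu$. Suppressing arguments,
$$L_k-1-\rho N_{k\wedge k_1}=\rho\sum_{i\le k\wedge k_1}\big[(L_{i-1}-1)U^\rho+(U^\rho-U)\big].$$
The summands are martingale differences. By (A.2), the right side has $L^2$ norm at most $Cu^2$.

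Put $\chi_k=p/P(y_k)-1=-\eta e_k+O(e_k^2)$, so that $\sum_{k<K}\|\chi_k\|_2\le C\sqrt K$. Then
$$\begin{aligned}\Lambda^\pi-\Lambda^0&=-\sum_{k<K}\mathbb E[(L_k-1)\chi_k]-\rho\sum_{k<k_1}\mathbb E[L_k(1+\chi_k)]\\&=u\sqrt K\left(\frac\eta K\sum_{k<K}\mathbb E[e_kN_{k\wedge k_1}]-t+O(u)+O(K^{-1/4})\right),\end{aligned}$$
where the second equality uses (A.8). By immunity, the left side is at most $o(\sqrt K)$. Letting $K\to\infty$ and then $u\downarrow0$ yields
$$\limsup_K\frac1K\sum_{k<K}\mathbb E[e_kN_{k\wedge\lfloor tK\rfloor}]\le\frac t\eta.\tag{A.10}$$

***Step 3: averaging over horizons.*** Define
$$\bar N_k=k\sum_{K>k}\frac{N_{k\wedge\lfloor tK\rfloor}}{K(K-1)}=\sum_{i\le k}\omega_{ki}\,U_{y_{i-1}}(R_i-q),$$
where
$$\omega_{ki}=\frac{k}{\max\{k,\lceil i/t\rceil-1\}}=\min\{1,tk/i\}+O(1/k).$$
Exchanging the order of summation and using (A.10),
$$\sum_{k=1}^n\frac{\mathbb E[e_k\bar N_k]}k=\sum_{K\ge2}\frac1{K(K-1)}\sum_{k\le n\wedge(K-1)}\mathbb E[e_kN_{k\wedge\lfloor tK\rfloor}]\le\Big(\frac t\eta+o(1)\Big)\log n.$$
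The terms with $K>n+1$ contribute $O(1)$, because each expectation is bounded.

Put $Y_k=\Sigma_k-\beta\bar N_k$. Combining the last display with (A.9),
$$\limsup_n\frac1{\log n}\sum_{k=1}^n\frac{\mathbb E[e_kY_k]}k\ge1-\frac{t\beta}\eta.\tag{A.11}$$

***Step 4: conclusion.*** The function $x\mapsto\min\{1,t/x\}$ has integral $t-t\log t$ over $(0,1)$, and its square has integral $2t-t^2$. Since $y_i\to q$ in probability, orthogonality of martingale differences gives
$$\frac{\mathbb EY_k^2}k\to I-2I_1(t-t\log t)+I_1(2t-t^2)=I-I_1(t^2-2t\log t).$$
The limit is positive, because $I_1\le I$ and $t^2-2t\log t<1$.

Let $\tilde e_k=\operatorname{sgn}(e_k)\sqrt{2\ell(y_k)/\eta}$. By (A.1), $\tilde e_k=e_k+O(e_k^2)$. By (A.8), inequality (A.11) also holds with $\tilde e_k$ in place of $e_k$. The Cauchy–Schwarz inequality gives
$$\left(\sum_{k=1}^n\frac{\mathbb E[\tilde e_kY_k]}k\right)^2\le\frac2\eta\,\mathcal L^0(n+1)\sum_{k=1}^n\frac{\mathbb EY_k^2}{k^2}.$$
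Divide by $(\log n)^2$, take the upper limit, and maximize over $t$. This proves the first inequality in (a).

As $t\downarrow0$, the numerator in the definition of $V^*$ is $1-O(t)$, while the denominator is $I-(2I_1+o(1))\,t\log(1/t)$. Since $I_1>0$, we conclude that $V^*>1/I$.

**(b)** The rule is immune by Theorem 2(c). The bound $\mathbb ET_j^2\le Cj$ from Lemma 1(a) is uniform in $q\in\mathcal Y$, and $h$ is Lipschitz. This gives the uniform error bound.

For the limit, write $z=\tau-q+sx$. For $s\ge1$,
$$\frac{\phi_q(z)}{\varphi(sx)}=1+\frac{mx}s+O\big(s^{-2}e^{C|x|}\big),$$
and this ratio is at least $ce^{-C|x|}$. Hence $sS_q\to x$ and $sU_q\to mx$. Dominated convergence gives
$$s^2I\to1,\qquad s^2I_1\to1,\qquad\beta\to1/m,$$
and clearly $\sigma^2/s^2\to1$. Since $\eta m=\alpha$, the choice $t=\alpha^3$ is admissible for large $s$. It yields
$$\liminf_{s\to\infty}\frac{V^*}{\sigma^2}\ge\frac{(1-\alpha^2)^2}{1-\alpha^6+6\alpha^3\log\alpha}.$$

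It remains to show that
$$9(1-\alpha^2)^3\ge8\,(1-\alpha^6+6\alpha^3\log\alpha).$$
With $\alpha=e^{-v}$ and $v>0$, this is equivalent to $\sinh^3v\ge6(\sinh v-v)$. The two sides agree at zero, and their difference has derivative
$$3(\cosh v-1)\big(\cosh^2v+\cosh v-2\big)\ge0.\qquad\square$$
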